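# Spherical and Modulo-Lattice Error Exponents from One Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** For shaping lattices that are good for covering, the modulo-lattice channel attains the random coding exponent of the additive white Gaussian noise (AWGN) channel under a rate-dependent receiver scaling. Swannack, Erez and Wornell showed further that rate-$R$ random coset codes and random spherical codes, expurgated to the same normalized distance $d\le e^{-R}$, obey the same exponential error bound, and that the same geometric configuration dominates both bounds. We give a short proof of this theorem. The density of the transmitted vector is bounded by a multiple of a Gaussian density whose variance is smaller than the transmit power. The rate-dependent scaling is the minimum mean-square error (MMSE) coefficient of this narrower Gaussian. One inequality then gives the exponent and the typical error event for both ensembles.

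## I. Introduction

Shannon [1] determined the error exponent of the AWGN channel above the critical rate by studying random codes on a sphere. Gallager [2] recovered the achievability bounds from a Gaussian ensemble with an exponential weight on the codeword energy. Poltyrev [3] treated the easier problem in which there is no power constraint.

Erez and Zamir [4] connected the two problems through the mod-$\Lambda$ channel, whose noise is a weighted sum of the channel noise and a dither. They bounded this noise by a Gaussian of essentially the same power, and obtained capacity together with Poltyrev's exponent. Later simplifications give capacity [7], or Poltyrev's exponent under Gaussian shaping [8]. That exponent falls short of Shannon's.

Liu, Moulin and Koetter [5] found that a smaller scaling attains the random coding exponent. Their proof is a large-deviation analysis of a Gaussian vector plus a spherically uniform one. Swannack, Erez and Wornell [6, Theorems 4 and 5] explained the result by showing that the typical errors are those of a spherical code, and they extended the comparison to expurgated ensembles. They use tangential sphere bounds, optimize over two geometric parameters for spherical codes and over three for coset codes, and then choose the scaling so that the optimizers agree.

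This paper proves the theorem of [6] without analyzing a non-Gaussian noise and without these optimizations. We make the comparison of Erez and Zamir with a Gaussian input of *reduced* variance. This costs an explicit exponential factor, but it makes the effective noise Gaussian and independent of the channel output. What remains is to multiply Gaussian densities. The argument uses only two properties that the spherical and coset ensembles share, so their typical errors do not have to be computed separately and matched.

The result holds at every SNR and every rate below capacity, for lattices that are good for covering and distances $d\le e^{-R}$. Below the critical rate, as in [6], it is an upper bound on the error probability, and "typical" refers to the configuration that dominates the union bound.

The ingredients are classical. Gaussian domination of the dither is from [4]. The energy weight behind the reduced variance, and the device $\min(1,a)\le a^\rho$, are Gallager's [2]. The role of MMSE estimation is discussed in [8], [9]. Sections IV-C and IV-D rederive Poltyrev's bounds [3], which are developed for point processes in [10], in a form that keeps track of where errors occur. Our contribution is the observation that the reduced variance makes this route lossless and also identifies the typical error event.

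## II. The AWGN Channel: Notation and Exponents

We normalize the power to $1$ and write $s>0$ for the SNR. The channel is $\mathbf y=\mathbf x+\mathbf z$ with $\mathbf z\sim\mathcal N(0,s^{-1}I_n)$, and its capacity in nats is $C=\frac12\log(1+s)$. Fix a rate $0\le R<C$ and put $\tau=e^{-2R}$.

We write $a\mathrel{\dot\le}b$ for $a\le e^{o(n)}b$, and $a\doteq b$ when this holds in both directions. Every $o(n)$ is deterministic and uniform in the vectors and sets involved.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_n)$, and put
$$t_a(\mathbf x)=\tfrac12\left(\|\mathbf x\|^2/a-n\right),\qquad h(\mu)=\tfrac12(\mu-1-\log\mu).$$
Then
$$\varphi_a=(2\pi ea)^{-n/2}e^{-t_a},\tag{1}$$
and dividing two such expressions gives
$$\varphi_a=e^{-nh(b/a)}\,e^{-(b/a-1)t_b}\,\varphi_b.\tag{2}$$

The critical rate and critical distance are given by
$$R_{\rm crit}=\tfrac12\log\frac{2+s+\sqrt{s^2+4}}4,\qquad d_{\rm crit}^2=2e^{-2R_{\rm crit}}=\frac{2\left(2+s-\sqrt{s^2+4}\right)}{s}.$$
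Shannon's sphere-packing exponent is
$$E_{\rm sp}(R)=\frac s2-\frac{\sqrt s}{2}\,g\cos\theta-\log(g\sin\theta),$$
where $\sin\theta=e^{-R}$ and $g$ is the positive root of $g^2-1=\sqrt s\,g\cos\theta$. Substituting $g^2=1+sv$ gives
$$E_{\rm sp}(R)=\frac s2(1-v)-\frac12\log\bigl(\tau(1+sv)\bigr),\qquad\text{where}\quad\frac{sv^2}{1+sv}=1-\tau.\tag{3}$$

For a normalized minimum distance $0\le d\le\sqrt2$, define
$$\delta=\begin{cases}\sqrt{2\tau},&R>R_{\rm crit},\\ \max(d,d_{\rm crit}),&R\le R_{\rm crit},\end{cases}$$
and
$$E(R,d)=\begin{cases}E_{\rm sp}(R),&R>R_{\rm crit},\\[2pt] \dfrac{s\delta^2}8-\log\left(\delta\sqrt{1-\delta^2/4}\right)-R,&R\le R_{\rm crit}.\end{cases}\tag{4}$$
This is the exponent obtained in [6] for spherical codes of minimum distance $d\sqrt n$. Three values of $d$ are of particular interest.

- For $d=0$ it is the random coding exponent.
- For $d=e^{-R}$ it is the exponent called $E_{\rm II}$ in [6].
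- Let $d_{\min}(R)\le\sqrt2$ solve $d\sqrt{1-d^2/4}=e^{-R}$. For $d=d_{\min}(R)$ and low rates it is the expurgated exponent $\frac s4(1-\sqrt{1-\tau})$.

## III. Spherical and Modulo-Lattice Ensembles

### A. The Two Ensembles

Both ensembles begin with a list of $M=e^{nR+o(n)}$ independent words.

In the *spherical ensemble* the words are uniform on the sphere of radius $\sqrt n$, and decoding is by maximum likelihood. Since the words have equal norms, the decoded word $\hat{\mathbf x}$ is the one nearest to $\alpha\mathbf y$, for any $\alpha>0$.

For the *coset ensemble*, let $\Lambda=\Lambda_n$ be a lattice whose Voronoi region $\mathcal V$ has second moment $1$ per dimension. Let $r_{\rm cov}$ be its covering radius, and let $r_{\rm eff}$ be the radius of a ball with the volume of $\mathcal V$. We assume that the lattices are *good for covering*, meaning that $r_{\rm cov}/r_{\rm eff}\to1$. A ball has the least second moment for its volume, so $r_{\rm eff}^2/(n+2)\le1\le r_{\rm cov}^2/n$. Hence
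$$r_{\rm cov}^2=n+o(n),\qquad \operatorname{vol}\mathcal V\doteq(2\pi e)^{n/2}.\tag{5}$$

The words $\mathbf c_j$ and a shared dither $\mathbf u$ are independent and uniform on $\mathcal V$. Message $i$ is sent as $\mathbf x=[\mathbf c_i-\mathbf u]\bmod\Lambda$. The receiver finds the point $\hat{\mathbf x}$ of $\bigcup_j(\mathbf c_j-\mathbf u+\Lambda)$ nearest to $\alpha\mathbf y$ and outputs its index $j$. This decision depends only on the mod-$\Lambda$ channel output $[\alpha\mathbf y+\mathbf u]\bmod\Lambda$.

*Remark.* An error means a wrong message. In [6], another point of the correct coset is nominally counted as an error too, but the uniform density of competing points used there accounts only for the other cosets. The stricter count would need a further hypothesis. For example, adjoining a direct summand $\mathbb Z$ preserves goodness for covering and gives such harmless events a probability bounded away from zero.

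### B. Expurgation

An *expurgation to distance $d$* is any rule that, with probability at least $1/2$, selects from the list at least $M/2$ words at mutual distance at least $d\sqrt n$. For coset codes, distance is measured between cosets. The ensemble is conditioned on success, and only the selected words are sent or decoded. For $d=0$ we may keep the whole list.

Such rules exist for $d\le e^{-R}$, and for spherical codes even for $d\le d_{\min}(R)$. Indeed, let $p$ be the probability that two words are too close. For cosets, $p\mathrel{\dot\le}d^n$ by (5). On the sphere, a cap of angular radius $\Theta\le\pi/2$ has measure $\mathrel{\dot\le}\sin^n\Theta$ [1], so $p\mathrel{\dot\le}(d\sqrt{1-d^2/4})^n$. In either case we can choose $M\doteq e^{nR}$ with $(M-1)p\le1/4$. Delete every word that is too close to another. By Markov's inequality, at least half the words survive with probability at least $1/2$.

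### C. Two Common Properties

A *competitor* is any other word of the full list or, for coset codes, any point of $\mathbf c_j-\mathbf u+\Lambda$ with $j\ne i$. When the expurgated code errs, $\mathbf x'=\hat{\mathbf x}$ is a competitor satisfying
$$\|\alpha\mathbf y-\mathbf x'\|^2\le\|\alpha\mathbf y-\mathbf x\|^2,\qquad\|\mathbf x'-\mathbf x\|^2\ge nd^2.\tag{6}$$
Conditioning on success costs a factor of at most $2$, and each selected word is sent with probability at most $2/M$. At the price of a factor $4$, we may therefore study (6) in the full list, with word $1$ sent.

We call a competitor *bad* if it satisfies (6) up to additive terms $o(n)$. Apart from the independence of the noise, we use only the following properties.

**(P1)** We have $\|\mathbf x\|^2\le n+o(n)$, and $\mathbf x$ has a density $\mathrel{\dot\le}(2\pi e)^{-n/2}$.

**(P2)** Given $\mathbf x$, the expected number of competitors in any Borel set $B$ is $\mathrel{\dot\le}(2\pi e\tau)^{-n/2}\operatorname{vol}B$.

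For the coset ensemble these follow from (5). The vector $\mathbf x$ is uniform on $\mathcal V$, and each other coset is uniform and independent of $\mathbf x$. Such a coset has on average $\operatorname{vol}B/\operatorname{vol}\mathcal V$ points in $B$.

For the spherical ensemble they hold after a negligible perturbation, made only for the analysis. Shrink the words by independent factors in $[1-1/n,1]$ so that they become uniform on the corresponding shell. This shell holds at least $1-1/e$ of the volume of the ball, which gives (P1) and (P2). Keep the same noise. Each word moves by at most $n^{-1/2}$, so if $\|\mathbf z\|\le n$, all inner products among $\mathbf x,\mathbf x',\mathbf y$ change by $O(\sqrt n)$. A competitor satisfying (6) is then still bad. The event $\|\mathbf z\|>n$ has probability $e^{-\Omega(n^2)}$ and affects no exponent.

## IV. Gaussian Derivation of the Error Exponents

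Assume (P1) and (P2). For a Borel set $A\subset(\mathbb R^n)^3$, let $P(A)$ be the probability that some bad competitor has $(\mathbf x,\mathbf x',\mathbf y)\in A$. We bound $P(A)$ in terms of a Gaussian probability $Q(A)$.

### A. Reduction to Gaussian Noise

For $0<v\le1$, a Gaussian input of variance $v$ has MMSE coefficient and mean-square error
$$\alpha=\frac{sv}{1+sv},\qquad N=\frac v{1+sv},\qquad\text{so that}\quad\alpha v+N=v.\tag{7}$$
We use this $\alpha$ as the receiver scaling, and put
$$\mathbf w=\alpha\mathbf y-\mathbf x,\qquad\mathbf w'=\alpha\mathbf y-\mathbf x'.$$
By (P1) and (1), the density of $\mathbf x$ is $\mathrel{\dot\le}e^{nh(1/v)}\varphi_v(\mathbf x)$. For a Gaussian input the estimation error is independent of the output:
$$\varphi_v(\mathbf x)\,\varphi_{1/s}(\mathbf y-\mathbf x)=\varphi_{v+1/s}(\mathbf y)\,\varphi_N(\mathbf w).$$
The joint density of $(\mathbf y,\mathbf w)$ therefore satisfies
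$$p(\mathbf y,\mathbf w)\mathrel{\dot\le}e^{nh(1/v)}\,\varphi_{v+1/s}(\mathbf y)\,\varphi_N(\mathbf w).\tag{8}$$
This is the key step. The case $v=1$ is the comparison made in [4].

### B. Choice of the Variance

The comparison loses nothing where $\|\mathbf x\|^2=n$, so we choose $v$ to put the errors there. As Section IV-E confirms, the right choice is
$$v=\begin{cases}\text{the positive root in (3)},&R>R_{\rm crit},\\ 1-\delta^2/4,&R\le R_{\rm crit}.\end{cases}\tag{9}$$
The two regimes are distinguished by
$$\kappa=\frac{1-v}N=s(1-v)+\frac1v-1.$$
This is a decreasing function of $v$. It equals $0$ at $v=1$, and it equals $1$ at
$$v_c=\frac{s-2+\sqrt{s^2+4}}{2s}=1-\frac{d_{\rm crit}^2}4.$$
The function $v-N=sv^2/(1+sv)$ is increasing. It equals $2v_c-1=1-e^{-2R_{\rm crit}}$ at $v_c$, and $1-e^{-2C}$ at $1$. Consequently:

- If $R>R_{\rm crit}$, then $v_c<v<1$ and $0<\kappa<1$. Moreover $\tau=N+1-v=(1+\kappa)N$.
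- If $R\le R_{\rm crit}$, then $\kappa=\delta^2/(4N)$. Either $\kappa=1$, or else $\kappa>1$ and $\delta=d$.

In both regimes, the definitions give
$$\frac\kappa2-h(1/v)=\frac s2(1-v)-\frac12\log v.\tag{10}$$

### C. Rates Above the Critical Rate

Let $Q$ be the law of $(\mathbf x,\mathbf x',\mathbf y)$ under which $\mathbf y,\mathbf w,\mathbf w'$ are independent, with densities $\varphi_{v+1/s},\varphi_\tau,\varphi_\tau$.

A bad competitor has $\|\mathbf w'\|^2\le\|\mathbf w\|^2+o(n)$. At such a point, (1) bounds the density in (P2) by
$$(2\pi e\tau)^{-n/2}=e^{t_\tau(\mathbf w')}\varphi_\tau(\mathbf w')\mathrel{\dot\le}e^{t_\tau(\mathbf w)}\varphi_\tau(\mathbf w').$$
Given $(\mathbf y,\mathbf w)$, the expected number of bad competitors with triple in $A$ is thus
$$\mathrel{\dot\le}e^{t_\tau(\mathbf w)}\,Q(A\mid\mathbf y,\mathbf w).\tag{11}$$
Since $\min(1,a)\le a^\kappa$, the conditional probability that there is one is bounded by the $\kappa$th power of (11). Also, $\tau/N=1+\kappa$, so (2) reads
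$$\varphi_N\,e^{\kappa t_\tau}=e^{-nh(1+\kappa)}\varphi_\tau.$$
Integrating against (8) gives
$$P(A)\mathrel{\dot\le}e^{-n[h(1+\kappa)-h(1/v)]}\;\mathbb E_Q\bigl[Q(A\mid\mathbf y,\mathbf w)^\kappa\bigr].$$
By (10), the bracket in the exponent equals $\frac s2(1-v)-\frac12\log(\tau v/N)$, which is (3). Jensen's inequality now yields
$$P(A)\mathrel{\dot\le}e^{-nE(R,d)}\,Q(A)^\kappa.\tag{12}$$

### D. Rates up to the Critical Rate

Put $\mathbf m=(\mathbf w+\mathbf w')/2$ and $\boldsymbol\ell=\mathbf w-\mathbf w'=\mathbf x'-\mathbf x$. This change of variables preserves volume. Let $Q$ now be the law under which $\mathbf y,\mathbf m,\boldsymbol\ell$ are independent, with densities $\varphi_{v+1/s},\varphi_N,\varphi_{\delta^2}$.

For a bad competitor,
$$\|\mathbf w\|^2+o(n)\ge\tfrac12\left(\|\mathbf w\|^2+\|\mathbf w'\|^2\right)=\|\mathbf m\|^2+\tfrac14\|\boldsymbol\ell\|^2,$$
so $\varphi_N(\mathbf w)\mathrel{\dot\le}\varphi_N(\mathbf m)\,e^{-\|\boldsymbol\ell\|^2/(8N)}$. By (1) and $\kappa=\delta^2/(4N)$,
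$$(2\pi e\tau)^{-n/2}e^{-\|\boldsymbol\ell\|^2/(8N)}=e^{-n[\kappa/2-\log\delta-R]}\;\varphi_{\delta^2}(\boldsymbol\ell)\;e^{-(\kappa-1)t_{\delta^2}(\boldsymbol\ell)}.$$
The last factor is $1$ if $\kappa=1$. Otherwise $\delta=d$, and it is $\mathrel{\dot\le}1$ because $\|\boldsymbol\ell\|^2\ge nd^2-o(n)$.

By (8) and (P2), the expected number of bad competitors with triple in $A$ is therefore
$$\mathrel{\dot\le}e^{-n[\kappa/2-h(1/v)-\log\delta-R]}\,Q(A).$$
By (10) and $v=1-\delta^2/4$, the bracket is (4). Hence
$$P(A)\mathrel{\dot\le}e^{-nE(R,d)}\,Q(A).\tag{13}$$

### E. The Common Geometry

In both regimes, the coordinate triples $(x_k,x_k',y_k)$ are i.i.d. centered Gaussian under $Q$, and $y_k$ is independent of $(w_k,w_k')$. In both regimes we also have
$$\operatorname{Var}w_k=\operatorname{Var}w_k'=N+1-v,\qquad\operatorname{Var}(w_k-w_k')=\delta^2.$$
By (7), $x_k=\alpha y_k-w_k$ and $x_k'=\alpha y_k-w_k'$ each have variance $\alpha v+N+1-v=1$, and each has covariance $v$ with $y_k$. The covariance matrix of the triple is thus
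$$\Gamma=\begin{pmatrix}1&1-\delta^2/2&v\\ 1-\delta^2/2&1&v\\ v&v&v+1/s\end{pmatrix}.\tag{14}$$
We have proved the following lemma.

**Lemma 1.** *Assume (P1) and (P2), and let $\alpha$ be given by (7) and (9). Put $Q=\mathcal N(0,\Gamma)^{\otimes n}$ and $\rho=\min(1,\kappa)>0$. Then, uniformly over Borel sets $A$,*
$$P(A)\mathrel{\dot\le}e^{-nE(R,d)}\,Q(A)^\rho.$$

## V. Exponents and Typical Errors in the Mod-$\Lambda$ Channel

Written out, the scaling given by (7) and (9) is
$$\frac1\alpha=\begin{cases}\dfrac12\left(1+\sqrt{1+\dfrac4{s(1-e^{-2R})}}\right),&R>R_{\rm crit},\\[10pt] 1+\dfrac1{s(1-\delta^2/4)},&R\le R_{\rm crit}.\end{cases}\tag{15}$$
These are the values used in [6]. Let $G$ be the Gram matrix of $(\mathbf x,\mathbf x',\mathbf y)$ divided by $n$, where $\mathbf x'=\hat{\mathbf x}$ in the event of an error. It determines the triple up to an orthogonal transformation.

**Theorem 1.** *Let $s>0$, $0\le R<C$ and $0\le d\le e^{-R}$. Let the lattices $\Lambda_n$ be good for covering, with second moment $1$, and let $\alpha$ be given by (15). Then the coset ensemble and the spherical ensemble, each expurgated to distance $d$, both satisfy the following.*

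*A. The average error probability obeys $\overline P_e\mathrel{\dot\le}e^{-nE(R,d)}$.*

*B. For every $\varepsilon>0$ there is a $c>0$ such that*
$$\Pr\bigl(\text{error},\ \|G-\Gamma\|>\varepsilon\bigr)\mathrel{\dot\le}e^{-n(E(R,d)+c)}.$$

*For the spherical ensemble, both statements hold for all $d\le d_{\min}(R)$.*

*Proof.* By Section III-C it suffices to bound $P(A)$. For part A, apply Lemma 1 with $A$ the whole space. For part B, take $A=\{\|G-\Gamma\|>\varepsilon/2\}$, where the factor $1/2$ absorbs the shrinking of spherical words. Under $Q$, each entry of $G$ is an average of i.i.d. products of Gaussian variables, and $\mathbb E_QG=\Gamma$. These products have finite moment generating functions near zero, so $Q(A)$ is exponentially small by Chernoff's bound. ∎

At $R=C$ the exponent is zero and there is nothing to bound.

The matrix (14) describes the typical error of [6]. The competitor is at distance $\delta\sqrt n$ from the transmitted vector, and the radial noise component is $(v-1)\sqrt n$. The competitor also lies on the same sphere as the transmitted vector, although in the coset ensemble it is free to lie anywhere. This is the relation $l^*=1/\alpha$ of [6]. Its cause is visible in Section IV-E: the vectors $\mathbf w$ and $\mathbf w'$ have asymptotically equal lengths, and both are asymptotically orthogonal to $\alpha\mathbf y$.

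Shannon's sphere-packing bound [1] states that every code with $e^{nR+o(n)}$ words of energy at most $n+o(n)$ has average error probability at least $e^{-nE_{\rm sp}(R)-o(n)}$. It applies to each realization of the code and the dither. The two expressions in (4) agree at $R_{\rm crit}$, so we obtain the following.

**Corollary 1.** *In Theorem 1, suppose that $R_{\rm crit}\le R<C$. Then both ensembles have $\overline P_e\doteq e^{-nE_{\rm sp}(R)}$, and, conditioned on an error, $G\to\Gamma$ in probability.*

The theorems of [6] are phrased through Gallager's split of the error bound into a union term and a region term. Our proof does not need that split, but it recovers that formulation too. In the full list, let $P_{\rm union}$ be the expected number of competitors satisfying (6) while $\|\mathbf w\|^2\le n\tau$. Let $P_{\rm region}=\Pr(\|\mathbf w\|^2>n\tau)$.

**Proposition 1.** *Under the hypotheses of Theorem 1, with $d\le e^{-R}$ and $M\ge2$, both ensembles satisfy*
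$$P_{\rm region}\mathrel{\dot\le}P_{\rm union}\doteq e^{-nE(R,d)}.$$
*For every $\varepsilon>0$, the triples with $\|G-\Gamma\|>\varepsilon$ contribute an exponentially small fraction of $P_{\rm union}$.*

The Appendix contains the proof.

## VI. Conclusion

The scaling that attains the random coding exponent on the mod-$\Lambda$ channel is an MMSE scaling for the reduced variance (9). With that variance, spherical codes and coset codes are governed by the same Gaussian law. The ensembles differ in this argument only in how far they can be expurgated: to $d_{\min}(R)$ on the sphere, and to $e^{-R}$ modulo the lattice. We have not addressed the question, raised in [6], of whether the mod-$\Lambda$ channel can attain the full expurgated exponent.

## Appendix: Proof of Proposition 1

Write $E=E(R,d)$. At every rate,
$$d^2\le\delta^2\le2\tau,\qquad N+1-v\le\tau.\tag{16}$$
The first pair follows from the definition of $\delta$. The last inequality is an equality above $R_{\rm crit}$, and otherwise follows from $N\le1-v=\delta^2/4$. In the two upper bounds below, shrinking the spherical words changes the threshold $n\tau$ by $o(n)$, which is harmless.

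*Upper bound on the union term.* Section IV-D already bounds an expected number of competitors. Above $R_{\rm crit}$, the quantity (11) is $\mathrel{\dot\le}1$ when $\|\mathbf w\|^2\le n\tau+o(n)$. It is then $\mathrel{\dot\le}$ its own $\kappa$th power, so Section IV-C applies as well. Thus the triples in $A$ contribute $\mathrel{\dot\le}e^{-nE}Q(A)^\rho$ to $P_{\rm union}$.

*Upper bound on the region term.* Since $\tau\ge N$, (8) and (2) give
$$P_{\rm region}\mathrel{\dot\le}e^{-n[h(\tau/N)-h(1/v)]}.$$
Above $R_{\rm crit}$ the bracket equals $E$. Otherwise it exceeds $E$ by
$$h(\tau/N)-\frac\kappa2+\log\delta+R=2h\!\left(\frac\tau{2N}\right)-h(\kappa).$$
This is nonnegative, because $\tau/(2N)\ge\kappa\ge1$ by (16).

*Lower bound on the union term.* Consider first the coset ensemble. Given $\mathbf x$, the pairs $(\mathbf x',\mathbf y)$ have expected density
$$f\doteq(2\pi e\tau)^{-n/2}\varphi_{1/s}(\mathbf y-\mathbf x).$$
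For a positive definite matrix $\Gamma'$, let $q_{\Gamma'}$ be the conditional density of $(\mathbf x',\mathbf y)$ given $\mathbf x$ under $\mathcal N(0,\Gamma')^{\otimes n}$. Up to $o(1)$, the quantity $n^{-1}\log(f/q_{\Gamma'})$ is a fixed continuous function of $(G,\Gamma')$. Its value at $G=\Gamma'=\Gamma$ is $-E$. Indeed, there $\varphi_1(\mathbf x)=(2\pi e)^{-n/2}$, all the pointwise comparisons of Section IV are equalities, and $t_\tau(\mathbf w)=0$ if $R>R_{\rm crit}$.

By (16), $\Gamma$ satisfies the three inequalities that define $P_{\rm union}$. Obtain a symmetric $\Gamma'$ by slightly increasing $\Gamma_{23}$ and slightly decreasing $\Gamma_{12}$ and $\Gamma_{33}$. All three inequalities become strict. By (P1), $\|\mathbf x\|^2/n\to1$ in probability, and for such $\mathbf x$ we have $G\to\Gamma'$ in probability under $q_{\Gamma'}$. Fix $\eta>0$ and take $\Gamma'$ close enough to $\Gamma$. Integrating $f$ over the triples with $G$ near $\Gamma'$ then gives $P_{\rm union}\ge e^{-n(E+\eta)}$ for large $n$.

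For the spherical ensemble, generate each competitor by projecting a standard Gaussian vector $\mathbf x'$ onto the sphere. Before projection, $f=(M-1)\varphi_1(\mathbf x')\varphi_{1/s}(\mathbf y-\mathbf x)$, which has the same exponential value as above at $G=\Gamma$. Since $\Gamma'_{22}=1$, projection preserves the strict inequalities when $G$ is near $\Gamma'$. The same argument applies.

The last assertion follows from this lower bound and the first upper bound, with $A=\{\|G-\Gamma\|>\varepsilon\}$. ∎
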